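\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hel}{\mathrm{D}_{\mathrm{H}}^2}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{A Short Proof for Competitive Active Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

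\begin{document}
\maketitle

\begin{abstract}
We revisit realizable active logistic regression in $d$ dimensions. Zhou, Price and Nguyen gave a sampling-based algorithm that needs $d^2\poly(m)$ labels, up to logarithmic factors, on any instance that the best algorithm solves with $m$ labels.

We give a one-page proof of a stronger guarantee. A single loop of multiplicative weights needs only $O(dm)$ labels, up to one logarithmic factor, because each query shrinks the expected weight of the pairs of distant hypotheses by a factor $1-1/(6m)$. With two more short lemmas, we also prove the theorem of Zhou, Price and Nguyen as stated, for their unmodified algorithm. Both proofs are self-contained.
\end{abstract}

\section{INTRODUCTION}
An active learner sees all of the unlabeled data and pays only for the labels it requests. How much it can save by choosing well depends on the instance. A natural goal is therefore a \emph{competitive} algorithm: one explicit rule that, on every instance, requests not many more labels than the best algorithm for that instance. \citet{zpn} found such a rule for logistic regression, with an analysis that runs through sixteen lemmas. This paper gives a short proof of their result. We begin by recalling their model.

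\subsection{Problem Definition and Motivation}
The learner is given a finite set $X\subseteq\R^d$, a distribution $\mathcal D_X$ on it, and the class $H=\{h_\theta:\theta\in\Theta\}$, where $h_\theta(x)=\sigma(\theta^\top x)$ and $\sigma(a)=1/(1+e^{-a})$. One hypothesis $h^*=h_{\theta^*}\in H$ is hidden. A query at $x\in X$ returns a fresh label in $\{0,1\}$ with mean $h^*(x)$, and points may be queried repeatedly. Distances are measured by $\|f\|=(\E_{x\sim\mathcal D_X}f(x)^2)^{1/2}$, and $\err(h)=\|h-h^*\|$.

\begin{definition}[Optimal Label Complexity]
Let $m^*(X,\mathcal D_X,H,\eps,\delta)$ be the smallest query budget with which some algorithm, for every $h^*\in H$, attains error below $\eps$ with probability at least $1-\delta$. Throughout, we fix $0<\eps\le1$ and put
\[
m=\max\{1,\ m^*(X,\mathcal D_X,H,\eps/2,0.01)\}.
\]
\end{definition}

\begin{assumption}[Boundedness]\label{ass}
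The set $\Theta\subseteq\R^d$ is convex and compact, and has an interior point. For some $R_1,R_2\ge1$, we have $\|\theta\|_2\le R_1$ on $\Theta$ and $\|x\|_2\le R_2$ on $X$.
\end{assumption}

The benchmark $m$ can be very small. \citet{zpn} exhibit threshold instances on which $m=\polylog(1/\eps)$, although passive learning takes $\Omega(1/\eps^2)$ labels.

\subsection{Our Results}
We prove two theorems.

1. We obtain the competitive guarantee from a simpler algorithm, using three short lemmas.

\begin{theorem}\label{thm:new}
Under Assumption~\ref{ass}, let $0<\delta<1$ and
\[
T\ \ge\ 12m\left(2d\log\frac{48\,dR_1R_2m}{\eps}+\log\frac1\delta\right).
\]
After $T$ queries, the output $\hat h\in H$ of Algorithm~\ref{alg:new} satisfies $\Pr[\err(\hat h)\le2\eps]\ge1-\delta$.
\end{theorem}

Taking $\delta=0.3$ gives the guarantee of \citet{zpn}, quoted next, with the same assumptions and benchmark, a smaller error and fewer labels. Algorithm~\ref{alg:new} uses the same operations as theirs: multiplicative updates, sampling of distant hypotheses, and maximization of a score over $X$. The optimal algorithm appears only in the analysis.

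2. The original theorem names a particular algorithm, which we reproduce as Algorithm~\ref{alg:old}. We prove that statement too, with the original parameter settings.

\begin{theorem}[{\citealp[Theorem 1.5]{zpn}}]\label{thm:old}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:old} makes
\[
O\left(d^2\poly(m)\polylog\frac{dR_1R_2}{\eps}\right)
\]
queries, and its output $\hat h\in H$ satisfies $\Pr[\err(\hat h)\le17\eps]\ge0.7$.
\end{theorem}

This proof reuses two of the three lemmas and adds two more. It needs no case analysis on the potential gain, no concentration inequality, and no reduction between clipped and unclipped instances.

\section{RELATED WORK}
The closest work is \citet{zpn}, and we know of no other proof of their theorem. We take from them the model, the use of a random member of a distant pair, and the principle that a distribution that is not concentrated has an informative query. Lemma~\ref{lem:query} is a Hellinger version of their Lemma~3.1. That principle goes back to \citet{dasgupta04} for noiseless binary classification, and \citet{pz} extended it to agnostic noise. Our other ingredients come from three areas: (i) active learning by splitting pairs, (ii) interactive decision making, and (iii) posterior consistency.

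\citet{dasgupta05} measures progress by the number of distant pairs of hypotheses that survive. Weighted versions appear in \citet{gkr}, \citet{chk} and \citet{td}. Nearest to our analysis is that of \citet{th}. They use a softened update, and show that the average diameter of the posterior, divided by the squared mass of the target, contracts in expectation. Our potential is theirs, with the indicator of being distant as the distance. Their bounds assume a noise margin and are stated in terms of a splitting index. What we add is that the fourth root of the likelihood makes the contraction rate a Hellinger distance, which can be compared directly with $m$ and needs no margin.

For general interactive problems, \citet{fkqr} and \citet{fgh} characterize sample complexity up to the cost of online estimation. That theory already suggests a gap of about $d$ here, though its algorithms solve a min-max problem in every round. Running a learner on labels from a reference model, as in Lemma~\ref{lem:query}, is the standard lower bound method there; see also \citet{cfhqrx}. The proof of that lemma includes a direct derivation of a one-sided form of Hellinger subadditivity \citep{jayram,fhqr}.

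Fractional powers of the likelihood are a known route to Hellinger bounds for posteriors \citep{wh,zhang}. Lemma~\ref{lem:mart} is an adaptive version of the square-root martingale argument of \citet{walker}. Shrinking a convex set toward the target, as in Lemma~\ref{lem:mass}, is the device of \citet{bk}, and \citet{zpn} use it as well.

\section{ALGORITHM}\label{sec:alg}
All proofs are in Appendix~\ref{app}. Let $\pi$ be the uniform distribution on $\Theta$. For $f:X\to(0,1)$, write $f(1|x)=f(x)$ and $f(0|x)=1-f(x)$.

The obvious first attempt keeps the Bayesian posterior and queries the point where its samples disagree most in KL divergence. \citet{zpn} identify three obstacles to analyzing it. The posterior may concentrate in the wrong place, the divergence is unbounded, and one label tests only the mean prediction. They respond with nested loops, clipping and double queries. We deal with the same three obstacles as follows.

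\subsection{Far Pairs}
Call $(\theta,\theta')$ \emph{far} if $\|h_\theta-h_{\theta'}\|>\eps$. Call a distribution $\nu$ on $\Theta$ \emph{spread} if it is the law of a uniformly chosen member of a random far pair. No function is within $\eps/2$ of both members of a far pair, so a spread $\nu$ satisfies
\begin{equation}\label{eq:spread}
\Pr_{\theta\sim\nu}\bigl[\|h_\theta-f\|>\eps/2\bigr]\ge\tfrac12\qquad\text{for every function $f$ on $X$}.
\end{equation}
We obtain a spread distribution by drawing two parameters from the current weights and conditioning on their being far.

\subsection{Hellinger Score}
Let $\phi(a)=(\sqrt a,\sqrt{1-a})$. The squared Hellinger distance between coins of bias $a$ and $b$ is
\[
\Hel(a,b)=\tfrac12\|\phi(a)-\phi(b)\|_2^2=1-\langle\phi(a),\phi(b)\rangle .
\]
If $y\sim f(\cdot|x)$ and $s=\sqrt{h(y|x)/f(y|x)}$, then summing over the two values of $y$ gives
\begin{equation}\label{eq:hel}
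\E[s^2]=1,\qquad \E[s]=1-\Hel(f(x),h(x)).
\end{equation}
We score a point by
\[
\rho_\nu(x)=\min_{0<a<1}\E_{\theta\sim\nu}\,\Hel(a,h_\theta(x))=1-\bigl\|\E_{\theta\sim\nu}\,\phi(h_\theta(x))\bigr\|_2 .
\]
The minimum is attained when the unit vector $\phi(a)$ is parallel to $\E_\nu\phi(h_\theta(x))$.

\subsection{Tempered Update}
We multiply each weight by the \emph{fourth root} of the likelihood. The weight of a pair then changes by a geometric mean of two square roots, which \eqref{eq:hel} controls. In this way every wrong hypothesis is penalized, even when the mean prediction is right.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Active Logistic Regression with Far Pairs}\label{alg:new}
\lIf{no pair is far}{\Return any $h\in H$}
Set $q_0=\pi$\;
\For{$t=1$ \KwTo $T$}{
Let $\nu_t$ be the law of $\theta$ when $(\theta,\theta')\sim q_{t-1}\times q_{t-1}$ is conditioned on being far\;
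Query a point $x_t$ maximizing $\rho_{\nu_t}$ and receive $y_t$\;
Set $q_t(d\theta)\propto h_\theta(y_t|x_t)^{1/4}\,q_{t-1}(d\theta)$\;
}
\Return $h_{\hat\theta}$ with $\hat\theta\sim q_T$\;
\end{algorithm}

The far pairs form a relatively open subset of the convex body $\Theta\times\Theta$. If there are any, they have positive measure, so $\nu_t$ is well defined. It is spread by symmetry.

\section{ANALYSIS OF ALGORITHM~\ref{alg:new}}
The first lemma is the only place where the optimal algorithm enters. If all scores were small, one fixed source of labels would imitate most hypotheses drawn from $\nu$ for $m$ queries. The output of the optimal algorithm on that source would then be close to most of them, contrary to \eqref{eq:spread}.

\begin{lemma}[Informative Query]\label{lem:query}
Every spread distribution $\nu$ has $\max_{x\in X}\rho_\nu(x)\ge\frac1{6m}$.
\end{lemma}

Our potential is the total weight of the far pairs, scaled so that $\theta^*$ has weight one:
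\[
u_t(\theta)=\prod_{k\le t}\left(\frac{h_\theta(y_k|x_k)}{h^*(y_k|x_k)}\right)^{1/4},
\qquad
\Phi_t=\iint_{\text{far}}u_t(\theta)\,u_t(\theta')\,d\pi(\theta)\,d\pi(\theta').
\]
The density of $q_t$ is proportional to $u_t$. The score of a query is a lower bound on the expected fraction of the potential that it removes.

\begin{lemma}[Potential Decay]\label{lem:decay}
$\E[\Phi_T]\le e^{-T/(6m)}$.
\end{lemma}

Finally, some set of accurate hypotheses keeps its weight whatever the labels are.

\begin{lemma}[Mass Near the Truth]\label{lem:mass}
For every $n\ge1$ there is a set $B\subseteq\Theta$ with $\pi(B)=\bigl(\frac{\eps}{2R_1R_2n}\bigr)^d$ such that every $\theta\in B$ satisfies $\err(h_\theta)\le\eps$ and $h_\theta(y|x)\ge e^{-1/n}h^*(y|x)$ for all $x,y$.
\end{lemma}

A hypothesis with error above $2\eps$ is far from all of $B$. A small potential therefore leaves little weight for such hypotheses, and Theorem~\ref{thm:new} follows (Appendix~\ref{app:new}).

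\section{ANALYSIS OF ALGORITHM~\ref{alg:old}}\label{sec:old}
We now turn to the algorithm of \citet{zpn}. It works with the clipped predictions $g_\theta=\min\{\max\{h_\theta,\gamma\},1-\gamma\}$. To \emph{update} a distribution with a labeled point $(x,y)$ is to multiply its density by $g_\theta(y|x)$ and normalize. For a distribution $\mu$ on $\Theta$ and a parameter $\theta'$, put $\bar g_\mu=\E_{\theta\sim\mu}g_\theta$ and
\[
r_\mu(x)=\E_{\theta\sim\mu}\,\KL\bigl(\bar g_\mu(x)\,\|\,g_\theta(x)\bigr),
\qquad
F(\theta')=\{\theta:\|g_\theta-g_{\theta'}\|>2\eps\},
\]
where $\KL$ is the KL divergence between two coins. As in the original analysis, $r_\mu$ is evaluated exactly. With $L=\log(edR_1R_2m/\eps)$, the parameters are
\begin{equation}\label{eq:params}
K=\lceil Cdm^{24}L^{33}\rceil,\qquad M=\lceil Cdm^8L^{11}\rceil,\qquad \gamma=\frac{\eps}{C'd^2m^{32}L^{44}} .
\end{equation}
Here $C$ is a large universal constant, and $C'$ is chosen after it so that $4KM\gamma\le0.1$. To be definite we take $C'=160C^2$; any larger polynomial in $C$ works equally well.

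\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The Algorithm of Zhou, Price and Nguyen (their Algorithms 2--4 combined)}\label{alg:old}
\lIf{$\|g_\theta-g_{\theta'}\|\le4\eps$ for all $\theta,\theta'$}{\Return any $h\in H$}
Set $\lambda_1=\pi$\;
\For{phases $i=1$ \KwTo $K$}{
Set $p_{i,1}=\pi$\;
\For{$j=1$ \KwTo $M$}{
Set $\hat\lambda_{i,j}=\frac12\lambda_i+\frac12\E_{\theta'\sim\lambda_i}\,p_{i,j}(\,\cdot\mid F(\theta'))$\;
Query a maximizer $x_{i,j}$ of $r_{\hat\lambda_{i,j}}$ twice, and update $p_{i,j}$ to $p_{i,j+1}$ with both labels\;
}
Query each of $x_{i,1},\dots,x_{i,M}$ twice more, and update $\lambda_i$ to $\lambda_{i+1}$ with these $2M$ labels\;
}
\Return $h_{\hat\theta}$ with $\hat\theta\sim\frac1K\sum_ip_{i,M+1}$\;
\end{algorithm}

Past the first line, each $F(\theta')$ is nonempty and relatively open, so it has positive measure.

We track one quantity: how badly a distribution predicts the next labels. For a list $\bx=(x_1,\dots,x_k)$ of points, let $\Delta(\mu,\bx)$ be the total variation distance between the true and predicted laws of its labels,
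\[
P(\by)=\prod_l h^*(y_l|x_l)\qquad\text{and}\qquad Q(\by)=\E_{\theta\sim\mu}\prod_l g_\theta(y_l|x_l).
\]
This distance is convex in $\mu$, and deleting points from $\bx$ cannot increase it. Write $\bx_{i,j}=(x_{i,j},x_{i,j})$. The two labels of this list are in truth independent, whereas $\hat\lambda_{i,j}$ predicts that they are correlated.

\begin{lemma}[Double Query]\label{lem:double}
If $\gamma\le\frac1{48m}$, then every iteration has
\[
\Delta(\hat\lambda_{i,j},\bx_{i,j})\ \ge\ \kappa:=\frac1{768\,m^2\log^2(1/\gamma)} .
\]
\end{lemma}

On the other hand, a set of parameters that keeps its weight cannot predict badly very often. Given a collection of labeled points, define the weight of $F\subseteq\Theta$ by
\[
W(F)=\int_F\ \prod_{(x,y)}\frac{g_\theta(y|x)}{h^*(y|x)}\,d\pi(\theta).
\]

\begin{lemma}[Prediction Errors]\label{lem:mart}
Let lists $\bx_1,\dots,\bx_N$ be chosen one at a time, using any earlier information, and let each be labeled by fresh queries. Let $\mu_t$ be $\pi$ updated with the first $t-1$ lists, and let $W$ be the weight given by all $N$ lists. For every fixed $F$ with $\pi(F)>0$ and every $U\ge0$,
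\[
\E\Bigl[\one\{W(F)\ge e^{-U}\}\sum_{t=1}^N\Delta\bigl(\mu_t(\,\cdot\mid F),\bx_t\bigr)^2\Bigr]\le U+1 .
\]
\end{lemma}

This one lemma controls both halves of $\hat\lambda_{i,j}$. It applies to the outer loop with $F=\Theta$. It applies to the inner loop with $F=F(\theta')$, because all of these sets keep their weight in a phase that fails. Comparing with Lemma~\ref{lem:double} shows that few phases fail, and Theorem~\ref{thm:old} follows (Appendix~\ref{app:old}).

\section{FINAL LABEL COMPLEXITY BOUNDS}
For success probability $0.7$, the bounds compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & Error & Labels\\
\hline
Algorithm~\ref{alg:old}, as analyzed by \citet{zpn} & $17\eps$ & $O(d^2m^{32}L^{44})$\\
Algorithm~\ref{alg:old} with $K=M=\lceil Cdm^4L^5\rceil$ (Appendix~\ref{app:old}) & $6\eps$ & $O(d^2m^8L^{10})$\\
Algorithm~\ref{alg:new} (Theorem~\ref{thm:new}) & $2\eps$ & $O(dmL)$\\
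\hline
\end{tabular}
\end{center}

\subsection{Discussion}
\paragraph{Dependence on $d$ and $m$:} \citet{zpn} suggested that a single loop might reduce $d^2$ to $d$, and Theorem~\ref{thm:new} confirms this. They also conjectured that their own algorithm is quadratic or linear in $m$. We prove linear dependence only for Algorithm~\ref{alg:new}.

\paragraph{Parameter Setting:} The query and update rules of Algorithm~\ref{alg:new} involve neither $m$ nor $T$. The algorithm can be run with any budget, and $m$ is needed only to know that the budget was large enough.

\section{RUNNING TIME}
Algorithm~\ref{alg:new} does not clip, so every $q_t$ is log-concave. Exact scores are unnecessary. By Hoeffding's inequality, $O(m^2\log(2|X|))$ samples from $\nu_t$ estimate all scores to within $1/(24m)$ with probability at least $1/2$. Scores are nonnegative, so the selected point has expected score at least $1/(24m)$. Lemma~\ref{lem:decay} and Theorem~\ref{thm:new} then hold with $4m$ in place of $m$. As with the original algorithm, we have no polynomial bound on the time needed to draw a far pair by rejection.

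\section{EXTENSIONS}
The logistic form is used only in Lemma~\ref{lem:mass}. Theorem~\ref{thm:new} therefore holds, with $cR_2$ in place of $R_2$, for any link $\sigma:\R\to(0,1)$ such that $\log\sigma$ and $\log(1-\sigma)$ are $c$-Lipschitz, where $c\ge1$. For an arbitrary finite class of functions $X\to(0,1)$, take $\pi$ uniform and $B=\{\theta^*\}$. The same proof gives error at most $\eps$ with probability $1-\delta$ once $T\ge6m\log(|H|^2/\delta)$.

\section{CONCLUSION}
Competitive active logistic regression rests on two facts: a spread distribution has an informative query, and a neighborhood of the truth keeps its weight. With a tempered update, one potential turns these facts into a label complexity of $O(dmL)$. With one martingale bound used twice, they also prove the guarantee for the original nested algorithm.

\appendix
\section{PROOFS FOR THE ALGORITHM ANALYSIS}\label{app}

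\subsection{Proof of Lemma~\ref{lem:query}}
\begin{proof}
Let $\rho=\max_x\rho_\nu(x)$, and let $f(x)\in(0,1)$ attain the minimum in the definition of $\rho_\nu(x)$. Take an optimal algorithm for accuracy $\eps/2$ and failure probability $0.01$, padded to make exactly $m$ queries. Run it on labels drawn from $f$, and draw $\theta\sim\nu$ independently of the run. Let $\cE$ be the event that the output is more than $\eps/2$ from $h_\theta$. By \eqref{eq:spread}, $\Pr[\cE]\ge1/2$.

Let $(x_t,y_t)$ be the $t$-th query and label, and put
\[
s_t=\sqrt{h_\theta(y_t|x_t)/f(y_t|x_t)},\qquad Z=s_1\cdots s_m .
\]
Weighting by the likelihood ratio $Z^2$ turns the run into one with labels from $h_\theta$. Hence $\E[Z^2\one_\cE]\le0.01$.

Now cap the running product at one: let $V_0=1$ and $V_t=\min\{V_{t-1}s_t,1\}$, so that $V_m\le Z$. Averaging over $y_t$ alone, \eqref{eq:hel} gives
\[
\E_{y_t}(1-V_t)^2\le\E_{y_t}(1-V_{t-1}s_t)^2=(1-V_{t-1})^2+2V_{t-1}\Hel\bigl(f(x_t),h_\theta(x_t)\bigr).
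\]
Since $V_{t-1}\le1$ and $x_t$ is independent of $\theta$, the last term has expectation at most $2\rho$. Thus $\E(1-V_m)^2\le2m\rho$. Taking $L^2$ norms in the pointwise inequality $\one_\cE\le Z\one_\cE+(1-V_m)$ yields
\[
\sqrt{1/2}\le0.1+\sqrt{2m\rho}.
\]
So $2m\rho\ge0.36$, and $\rho\ge1/(6m)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decay}}
\begin{proof}
Condition on everything before the label $y_t$. Let $s(\theta)=\sqrt{h_\theta(y_t|x_t)/h^*(y_t|x_t)}$, so that $u_t=u_{t-1}\sqrt s$. Let $(\theta,\theta')$ be the random far pair that defines $\nu_t$. Both members have law $\nu_t$, so by the AM--GM inequality,
\[
\frac{\Phi_t}{\Phi_{t-1}}=\E_{(\theta,\theta')}\sqrt{s(\theta)s(\theta')}\le\E_{\theta\sim\nu_t}s(\theta).
\]
By \eqref{eq:hel} and Lemma~\ref{lem:query}, the expectation of the right side over $y_t$ is
\[
1-\E_{\theta\sim\nu_t}\Hel\bigl(h^*(x_t),h_\theta(x_t)\bigr)\le1-\rho_{\nu_t}(x_t)\le1-\frac1{6m}.
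\]
The claim follows because $\Phi_0\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mass}}
\begin{proof}
Let $\tau=\eps/(2R_1R_2n)$ and $B=(1-\tau)\theta^*+\tau\Theta$. Then $B\subseteq\Theta$ by convexity, and $\pi(B)=\tau^d$. For $\theta\in B$ and $x\in X$, we have $|(\theta-\theta^*)^\top x|\le2\tau R_1R_2=\eps/n$. Both claims follow, since $h_\theta(y|x)=\sigma((2y-1)\theta^\top x)$ and the functions $\sigma$ and $\log\sigma$ are $1$-Lipschitz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:new}}\label{app:new}
\begin{proof}
If no pair is far, every hypothesis has error at most $\eps$. Otherwise, take $B$ from Lemma~\ref{lem:mass} with $n=T$, let $G=\{\theta:\err(h_\theta)>2\eps\}$, and write $u(S)=\int_Su_T\,d\pi$. Then $u(B)\ge e^{-1/4}\pi(B)$. The disjoint sets $G\times B$ and $B\times G$ consist of far pairs, so $\Phi_T\ge2u(G)u(B)$. Therefore
\[
q_T(G)\le\frac{u(G)}{u(B)}\le\frac{\Phi_T}{2u(B)^2}\le\frac{\Phi_T}{\pi(B)^2}.
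\]
Take expectations, apply Lemma~\ref{lem:decay}, and use $T\le24dm\,e^{T/(24dm)}$:
\[
\Pr[\err(\hat h)>2\eps]\le\left(\frac{2R_1R_2T}{\eps}\right)^{2d}e^{-T/(6m)}\le\left(\frac{48\,dR_1R_2m}{\eps}\right)^{2d}e^{-T/(12m)}\le\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:double}}
\begin{proof}
Clipping does not increase distances, so $\mu=\hat\lambda_{i,j}$ is spread. The triangle inequality and the standard bounds $2\Hel(a,b)\le\KL(a\|b)$ and $\Hel(a,b)\le|a-b|$ give, at every point,
\[
\Hel(\bar g_\mu,h_\theta)\le2\Hel(\bar g_\mu,g_\theta)+2\Hel(g_\theta,h_\theta)\le\KL(\bar g_\mu\|g_\theta)+2\gamma .
\]
Hence $\rho_\mu\le r_\mu+2\gamma$. By Lemma~\ref{lem:query}, the maximizer $x=x_{i,j}$ has $r_\mu(x)\ge1/(8m)$. For $a,b\in[\gamma,1-\gamma]$,
\[
\KL(a\|b)\le\KL(a\|b)+\KL(b\|a)=(a-b)\log\frac{a(1-b)}{b(1-a)}\le2|a-b|\log\frac1\gamma .
\]
So $\E_\mu|g_\theta(x)-\bar g_\mu(x)|\ge1/(16m\log(1/\gamma))$, and therefore $\Var_\mu g_\theta(x)\ge3\kappa$.

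The covariance $\Pr[y_1=y_2=1]-\Pr[y_1=1]\Pr[y_2=1]$ of the two labels equals this variance under $Q$, and is zero under $P$. Each of the three probabilities differs between $P$ and $Q$ by at most $\Delta=\Delta(\mu,\bx_{i,j})$. Thus $3\kappa\le3\Delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mart}}
\begin{proof}
Let $W_t$ be the weight of $F$ after $t$ lists, so that $W_0=\pi(F)\le1$. Condition on everything before the labels $\by_t$ of $\bx_t$. Let $P$ be their true law, $Q$ the law predicted by $\mu_t(\,\cdot\mid F)$, and $\Delta_t$ the distance between the two. Then $W_t/W_{t-1}=Q(\by_t)/P(\by_t)$, whose square root has conditional mean $\beta=\sum_\by\sqrt{P(\by)Q(\by)}$. By Cauchy--Schwarz,
\[
\Delta_t^2=\Bigl(\tfrac12\sum\bigl|\sqrt P-\sqrt Q\bigr|\bigl(\sqrt P+\sqrt Q\bigr)\Bigr)^2\le(1-\beta)(1+\beta),
\]
so $\beta\le e^{-\Delta_t^2/2}$. With $S=\sum_t\Delta_t^2$, iterating gives $\E[\sqrt{W_N}\,e^{S/2}]\le1$. Every real $z$ satisfies $z\le e^{z/2}$, so on the event $W_N\ge e^{-U}$,
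\[
S\le U+(S+\log W_N)\le U+\sqrt{W_N}\,e^{S/2}.
\]
Multiply by the indicator of this event and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:old}}\label{app:old}
\begin{proof}
The algorithm makes at most $4KM=O(d^2m^{32}L^{44})$ queries. This has the stated form because $L\le m\log(edR_1R_2/\eps)$. By \eqref{eq:params}, $\gamma\le\eps/(48m)$ and $4KM\gamma\le1$. If the first line returns, the error is at most $4\eps+2\gamma\le6\eps$, so assume that it does not.

\paragraph{Sets that keep their weight.} Take $B$ from Lemma~\ref{lem:mass} with $n=2KM$, and let $U=\log(60/\pi(B))$. Since $g_\theta(y|x)\ge(1-\gamma)h_\theta(y|x)$ and $(1-\gamma)^n\ge1/2$, any collection of at most $n$ labeled points has
\begin{equation}\label{eq:heavy}
W(\Theta)\ge W(B)\ge\frac{\pi(B)}{2e}\ge10e^{-U}.
\end{equation}
Let $G=\{\theta:\err(h_\theta)>6\eps\}$. Each $F(\theta')$ contains all of $B$ or all of $G$. Otherwise some member of each set would have its clipped prediction within $2\eps$ of $g_{\theta'}$, and the member of $G$ would have error at most $\eps+4\eps+2\gamma\le6\eps$.

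Let $\cE_i$ be the event that $p_{i,M+1}(G)>0.1$. On $\cE_i$, the weight given by the inner loop of phase $i$ has $W(G)\ge0.1\,W(\Theta)\ge e^{-U}$. Together with \eqref{eq:heavy}, this shows that on $\cE_i$ we have $W(F(\theta'))\ge e^{-U}$ for every $\theta'$.

\paragraph{Comparing the prediction errors.} Let $\bx_i$ be the list of $2M$ queries that ends phase $i$, and put
\[
a_i=\Delta(\lambda_i,\bx_i)^2,\qquad
b_{i,j}=\E_{\theta'\sim\lambda_i}\,\Delta\bigl(p_{i,j}(\,\cdot\mid F(\theta')),\bx_{i,j}\bigr)^2 .
\]
Apply Lemma~\ref{lem:mart} to $\bx_1,\dots,\bx_K$ with $F=\Theta$. Then condition on the phases before $i$, which fixes $\lambda_i$, apply the lemma to $\bx_{i,1},\dots,\bx_{i,M}$ with $F=F(\theta')$, and average over $\theta'\sim\lambda_i$. The two applications give
\[
\E\sum_{i=1}^Ka_i\le U+1,\qquad \E\Bigl[\one_{\cE_i}\sum_{j=1}^Mb_{i,j}\Bigr]\le U+1\quad\text{for each }i.
\]
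Since $\Delta^2$ is convex in its first argument and $\bx_{i,j}$ is part of $\bx_i$, Lemma~\ref{lem:double} gives $\kappa^2\le\frac12a_i+\frac12b_{i,j}$. Multiply this by $\one_{\cE_i}$, average over $i$ and $j$, and take expectations. We obtain
\[
\Pr[\err(\hat h)>6\eps]\le0.1+\frac1K\sum_{i=1}^K\Pr[\cE_i]\le0.1+\frac{U+1}{2\kappa^2}\left(\frac1K+\frac1M\right).
\]

\paragraph{Substituting the parameters.} We have $\log(1/\gamma)=O(L+\log C)$ and $U=O(d(L+\log C))$, so $(U+1)/\kappa^2=O(dm^4(L+\log C)^5)$. As $K,M\ge Cdm^4L^5$, the last term above is $O((\log C)^5/C)$, which is at most $0.2$ for a large universal $C$. Hence $\err(\hat h)\le6\eps\le17\eps$ with probability at least $0.7$. Every step remains valid with the smaller values $K=M=\lceil Cdm^4L^5\rceil$.
\end{proof}

\end{document}
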